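# Minimum Entropy Coupling with Bottleneck and Unknown Target

Claude

*Autonomous unpublished manuscript*

## Abstract

In Minimum Entropy Coupling with Bottleneck (MEC-B), a source is compressed to $R$ bits and decoded to a prescribed target distribution, preserving as much mutual information as possible. We ask how much must be lost when the encoder is fixed before the target is known. For every source of entropy $H$, the minimax regret lies between $R(H-R)/2H$ and $R(H-R)/H$, up to five bits, and both coefficients are sharp. A covering game determines the regret of each individual source to within four bits, and yields a nearly minimax deterministic encoder in $O(N\log N)$ operations on $N$ symbols. For uniform and memoryless sources we find the full first-order trade-off between rate and regret in closed form. When $\alpha=R/H\le 1/2$, the optimal competitive ratio for long memoryless blocks is $\min_{m\ge1}(1+m\alpha^{1/m})/(m+1)$. The regret per symbol vanishes exactly when the encoder's rate is increased by a factor of at least $1+\ln(1/\alpha)$.

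## 1 Introduction

Let a source $X\sim p$ pass through an encoder $W$ and then a decoder, forming a Markov chain $X\to T\to Y$. Both maps may be stochastic. If the output must follow a target distribution $q$, the value of the encoder is

$$V(W,q)=\max_{p_{Y|T}:\;Y\sim q} I(X;Y).$$

Ebrahimi, Chen and Khisti [1] introduced the problem of maximizing this value under an entropy budget.

> **Minimum Entropy Coupling with Bottleneck (MEC-B)**
> $$\mathcal I(p,q,R)=\sup_{W:\;H(T)\le R}V(W,q).$$

Their method has two stages. The encoder maximizes $I(X;T)$ subject to $H(T)\le R$, a problem they call Entropy-Bounded Information Maximization (EBIM). The decoder then couples $T$ to $q$. They leave open how much this separation loses.

The first stage never looks at $q$. This is useful when data are stored before the output format is chosen. However, many encoders have $I(X;T)\approx R$, and they can behave very differently once $q$ is revealed. We therefore ask for the *best* encoder that does not know the target. To measure the benefit of extra rate, we give this encoder its own budget $S$.

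> **Target-Blind MEC-B**
> $$\Delta(p,R,S)=\inf_{W:\;H(T)\le S}\ \sup_q\ \big[\mathcal I(p,q,R)-V(W,q)\big].$$

Codes and targets range over all finite alphabets, and the decoder may depend on $q$. Thus $\Delta(p,R,R)$ is the smallest worst-case gap to joint optimization that any target-blind first stage can have.

Section 3 gives sharp bounds on $\Delta$. Section 3.1 reduces the problem to a game in which one planar region must cover as much as possible of another, and Section 3.2 solves this game in a square. Section 4 derives the exact competitive ratio for memoryless sources and compares it with existing encoders. For example, when a long uniform block is compressed by a factor of 100, the best blind encoder keeps 40% of the optimal information for every target. The two encoders considered in [1] can keep as little as 1%. Proofs are in the appendix.

## 2 Related Work

**Minimum Entropy Coupling and Bottlenecks.** Cicalese, Gargano and Vaccaro [2] approximate minimum entropy coupling within one bit. Compton et al. [3] and Shkel and Yadav [4] bound it through the profiles, or information spectra, of the marginals. We use the same representation. The first inequality of our Lemma 1 is their bound for two marginals, and the additive part of Lemma 2 follows from [3] with a better constant. Our decoder couples through intervals, as in Han and Hoshi [5].

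Following [1], Bruno and Vaccaro [6, 7] studied the hardness and approximation of deterministic EBIM and a contiguous variant. Nguyen et al. [8] added common randomness and classification constraints to MEC-B. These works either optimize the encoder's entropy alone or assume a known target.

**Universal Representations.** Zhang et al. [9] asked whether one encoder can serve many distortion and perception constraints, and defined the corresponding rate penalty. That is the closest earlier question. Under squared error without common randomness, one encoder can be optimal for all Wasserstein perception constraints [10]. We find a penalty linear in the blocklength for MEC-B. Tang et al. [11] minimize worst-case log-loss over finitely many prediction tasks with given joint laws. Here only the output marginal is given, and it is arbitrary.

**Monotone Densities.** With equal budgets, our game in the square asks for the $L^1$ center of a class of bounded decreasing densities. Birgé [12] bounded the minimax risk of estimating such densities from samples. We are not aware of an earlier determination of the exact radius. To pass from the square to general sources we use the triangular map of Rosenblatt [13] and Knothe [14].

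## 3 Target-Blind Encoding

Logarithms are in base 2, except for $\ln$. Let $p$ have $N\ge2$ positive masses and entropy $H$, and put $\sigma^2=\operatorname{Var}\log p(X)$. We assume $0<R<H$ and $0\le S\le H$.

For $0<\alpha<1$, $0\le\beta\le1$ and integers $m\ge1$, define

$$A_m(\alpha,\beta)=\alpha-\frac{\beta+m\alpha^{1+1/m}}{m+1},\qquad A'_m(\alpha,\beta)=\frac{m}{m+1}\Big(1-\beta-(1-\alpha)^{1+1/m}\Big),$$

$$D(\alpha,\beta)=\max\Big\{0,\ \sup_m A_m(\alpha,\beta),\ \sup_m A'_m(\alpha,\beta)\Big\}.\tag{1}$$

Write $D_L(R,S)=L\,D(R/L,S/L)$.

**Theorem 1.** *For every source,*

$$D_H(R,S)-4\ \le\ \Delta(p,R,S)\ \le\ \min\Big\{D_H(R,S)+\frac\sigma2,\ \ D_{\log N}(R,S),\ \ R\Big(1-\frac SH\Big)\Big\}+5 .$$

*Deterministic encoders achieve the upper bound. Moreover, for all $\alpha,\beta$ there is a sequence of sources with $H\to\infty$ and $\Delta(p,\alpha H,\beta H)/H\to\alpha(1-\beta)$.*

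For a uniform source, (1) therefore gives the regret to within five bits. Up to a constant, the uniform source is the easiest source of its entropy and the hardest source on its alphabet.

Taking $S=R$ and keeping only $A_1$ in the lower bound gives, for every source,

$$\frac{R(H-R)}{2H}-4\ \le\ \Delta(p,R,R)\ \le\ \frac{R(H-R)}{H}+5 .\tag{2}$$

In particular, every encoder at rate $H/2$ has worst-case regret at least $H/8-4$. The upper coefficient in (2) is sharp by Theorem 1. The lower one is attained by uniform sources whenever $1/9\le R/H\le 8/9$, as computed in Appendix A.7.

### 3.1 Proposed Encoder and Reduction to a Covering Game

A *profile* is a bounded, nonnegative, nonincreasing function on $(0,1]$. Unmarked integrals are over this interval, and $x_+=\max(x,0)$.

Given a distribution $q$, lay out its masses in increasing order as consecutive intervals $(u,v]$ of $(0,1]$, called *atoms*. Its profile $a_q$ equals $\log(1/q(y))$ on the atom of $y$, so that $\int a_q=H(q)$. Write $a$ for the profile of the source and $a_T$ for that of the code. Put $\kappa=(\log e)/e<0.54$.

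The first two lemmas relate the value of an encoder to an area of overlap.

**Lemma 1.** *For every encoder and target,*

$$V(W,q)\le\int\min(a,a_q),\qquad V(W,q)\le\int\min(a,a_T,a_q)+\kappa .$$

**Lemma 2.** *For a deterministic encoder, $V(W,q)\ge\int\min(a_T,a_q)-1$. If every value of $T$ has probability at most $\tau\le1/4$, then also*

$$V(W,q)\ge\Big(1-\frac3{\log(1/\tau)}\Big)\int\min(a_T,a_q).$$

Any profile below $a$ can be approximately realized by a deterministic encoder.

> **Algorithm 1: Profile Quantizer**
>
> **Input:** $p$ and a profile $t\le a$. **Output:** a mapping $T=g_t(X)$.
>
> 1. If $\int t\le\kappa$, return a constant mapping.
> 2. Average $t$ over each atom of $p$, and multiply by $1-\kappa/\int t$. Call the result $f$.
> 3. Scan the atoms from left to right, grouping them into cells. Close a cell that starts at $u$ at the first atom endpoint $v$ with $v-u\ge2^{-f(v)}$. Any remaining atoms form a final cell.
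> 4. Map each symbol to its cell.

**Lemma 3.** *The code $T=g_t(X)$ satisfies $H(T)\le\int t$ and $\int(t-a_T)_+\le3$.*

Algorithm 1 serves both players, since it also builds hard targets. This leads to the following game between profiles $t$ and $b$.

> **Profile Covering**
> $$G(a;R,S)=\min_{t\le a,\ \int t\le S}\ \ \max_{b\le a,\ \int b\le R}\ \int(b-t)_+ .$$

The extrema exist because the profiles below $a$ form a compact subset of $L^1$, by Helly's selection theorem.

**Theorem 2.** *For every source, $|\Delta(p,R,S)-G(a;R,S)|\le4$. A deterministic encoder with $H(T)\le S$ and worst-case regret at most $\Delta(p,R,S)+13$ can be computed in $O(N\log N)$ real operations, including logarithms and exponentials.*

### 3.2 Optimal Covering in the Square

For a uniform source, $a$ is constant and can be rescaled to 1. Call the region under a profile $b\le1$ a *diagram*. We write $|B|$ for area and ignore null sets. The encoder picks a diagram $E$ of area $\beta$, the opponent picks a diagram $B$ of area $\alpha$, and the loss is $|B\setminus E|$.

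The opponent needs only two kinds of diagrams: *rectangles* $[0,x]\times[0,y]$, and *hooks* $([0,x]\times[0,1])\cup([0,1]\times[0,y])$.

**Lemma 4.** *Let $E$ be a diagram. If $|B\setminus E|\le d$ for all rectangles and hooks of area $\alpha$, then $|B\setminus E|\le(d/\alpha)|B|$ for all diagrams of area at most $\alpha$.*

**Theorem 3.** *$G(1;\alpha,\beta)=D(\alpha,\beta)$. The lower bound holds even if $E$ may be any measurable set of area at most $\beta$.*

The term $A_m$ comes from $m+1$ rectangles whose widths are in geometric progression, and $A'_m$ comes from $m+1$ hooks. The matching diagrams $E$ are built from chains of power curves, chosen so that all rectangles of area $\alpha$ have the same loss.

A rectangle corresponds to a target that is blank with probability $1-x$ and otherwise nearly uniform on about $2^{yH}$ symbols. The encoder's difficulty is that it does not know whether the output will carry a little information often or much information rarely.

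## 4 Application: Memoryless Sources

Fix $p$ with entropy $h>0$, and let $0<r<h$ and $\alpha=r/h$. For $p^{\otimes n}$ we have $\sigma=O(\sqrt n)$, so Theorem 1 gives

$$\Delta(p^{\otimes n},nr,nr')=nh\,D(r/h,r'/h)+O(\sqrt n),\qquad 0\le r'\le h .$$

By Step 4 of Appendix A.5, the leading term vanishes if and only if

$$r'\ge r\big(1+\ln(h/r)\big).$$

Here the targets are arbitrary distributions, and the hard ones are not memoryless.

### 4.1 The Optimal Competitive Ratio

An additive bound says little about targets that carry little information. The next result has no additive term and covers these targets too.

**Theorem 4.** *Let $\mu=\min(\alpha,1-\alpha)$. With the infimum taken over all targets for which the denominator is positive,*

$$\lim_{n\to\infty}\ \sup_{W:\,H(T)\le nr}\ \inf_q\ \frac{V(W,q)}{\mathcal I(p^{\otimes n},q,nr)}=\rho(\alpha):=1-\frac\mu\alpha\,\max_{m\ge1}\frac{m(1-\mu^{1/m})}{m+1}.$$

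*In particular:*

1. *$\rho(\alpha)=(1+\alpha)/2$ for $1/9\le\alpha\le8/9$.*
2. *$\rho(\alpha)=\min_{m\ge1}(1+m\alpha^{1/m})/(m+1)$ for $\alpha\le1/2$.*
3. *$\rho(\alpha)\sim\ln\ln(1/\alpha)/\ln(1/\alpha)$ as $\alpha\to0$.*

### 4.2 Comparison with Existing Encoders

Let $X$ consist of $n$ fair bits, and let $R=\alpha n$.

The greedy EBIM solver [1, Algorithm 1] produces one large cell, and otherwise cells of one or two symbols. The small cells have total mass at most $R/(n-1)$. For the uniform target on $\lfloor2^R\rfloor$ symbols, Lemma 1 then gives $V\le\alpha R+O(1)$. Lemmas 2 and 3 with $t\equiv R$ give $\mathcal I\ge R-O(1)$.

The uniform quantizer used as a baseline in [1] has at most $2^R$ values, so $\int(a_T-R)_+\le\kappa$ by (4) below. Inequality (6), applied with $b=n\mathbf 1_{(0,\alpha]}$, shows that its regret is at least $(1-\alpha)R-O(1)$.

Neither encoder can therefore guarantee a limiting fraction above $\alpha$.

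| Compression factor $H/R$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Greedy EBIM or uniform quantizer, at most | 0.500 | 0.100 | 0.010 | 0.001 |
| Optimal target-blind encoder | 0.750 | 0.544 | 0.400 | 0.325 |

*Table 1: Worst-case fraction of the MEC-B optimum retained as $n\to\infty$.*

## 5 Conclusion

For every source, choosing the encoder without the target costs on the order of $R(H-R)/H$ bits, up to an additive constant. For memoryless sources we determined the cost exactly to first order, for every pair of budgets. At high compression, shaping the profile of the code improves the guaranteed fraction from at most $\alpha$ to about $\ln\ln(1/\alpha)/\ln(1/\alpha)$. The $\sqrt n$ term of the regret remains open, as does the value of giving the encoder a few bits of advice about the target.

## Appendix A: Mathematical Proofs

We use the inequalities $x\log(1/x)\le\kappa$ and $(\log x)_+\le\kappa x$, together with two elementary facts.

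First, if nonnegative random variables $Z_i$ have nonincreasing rearrangements $z_i$ on $(0,1]$, then

$$\mathbb E\min_iZ_i\le\int_0^\infty\min_i\Pr(Z_i>v)\,dv=\int\min_iz_i.\tag{3}$$

Second, if $Y\sim q$ takes at most $K$ values, then

$$\int(a_q-\log K)_+\le\kappa\,\mathbb E\frac1{Kq(Y)}\le\kappa.\tag{4}$$

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix a decoder, and let $\imath=\log\frac{p_{XY}(X,Y)}{p(X)q(Y)}$. This is at most both $-\log p(X)$ and $-\log q(Y)$, so (3) gives the first bound.

Put $Z=2^{\imath}p_T(T)$. By the Markov property,

$$\mathbb EZ=\sum_{x,j,y}W(j|x)\,p_{TY}(j,y)\,p_{X|Y}(x|y)\le1 .$$

Pointwise,

$$\imath\le\min\{-\log p(X),\,-\log p_T(T),\,-\log q(Y)\}+(\log Z)_+ .$$

Take expectations, and use (3) and $\mathbb E(\log Z)_+\le\kappa$. ∎

*Proof of Lemma 2.* Couple $T$ and $Y$ as the labels of the atoms of $p_T$ and $q$ that contain one uniform point. Use the resulting $p_{Y|T}$ as the decoder. Since $T$ is a function of $X$, we have $I(X;Y)=I(T;Y)$.

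For intersecting atoms, let $w_{jy}$ be the length of their intersection, and let $c_{jy}=\min(p_T(j),q(y))$. Then

$$I(T;Y)=\int\min(a_T,a_q)-\delta,\qquad\delta=\sum_{w_{jy}>0}w_{jy}\log\frac{c_{jy}}{w_{jy}} .$$

Assign each intersection to one of its two atoms that has the same right endpoint. No atom is used twice, so $\sum_{w_{jy}>0} c_{jy}\le2$. Jensen's inequality gives $\delta\le1$.

For the second claim, let $y_0$ label the last atom of $q$, and put $\Sigma=\sum_{y\ne y_0}\min(q(y),\tau)$. Nested pairs of atoms contribute nothing to $\delta$. Each $y\ne y_0$ belongs to at most two other intersecting pairs, each contributing at most $\kappa\min(q(y),\tau)$. The atom $y_0$ belongs to at most one such pair, which contributes at most

$$(p_T(j)-w_{jy_0})\log e\le\min(\tau,1-q(y_0))\log e\le\Sigma\log e .$$

Hence $\delta\le(2\kappa+\log e)\Sigma\le3\Sigma$.

Finally, $q(y)\le1/2$ for $y\ne y_0$, and $x\log(1/x)\ge\tau\log(1/\tau)$ on $[\tau,1/2]$. Therefore

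$$\int\min(a_T,a_q)\ge\sum_{y\ne y_0}q(y)\min\Big(\log\frac1\tau,\log\frac1{q(y)}\Big)\ge\Sigma\log\frac1\tau .\qquad∎$$

### A.2 Proof of Lemma 3

The case $\int t\le\kappa$ is immediate. Otherwise $f$ is a profile that is constant on atoms, with $f\le a$ and $\int f=\int t-\kappa$.

*Preprocessing.* Let $\bar t$ be the averaged profile, and let $l_x$ and $u_x$ be the infimum and supremum of $t$ on the atom of $x$. The intervals $[l_x,u_x]$ have disjoint interiors, and $p(x)\le2^{-v}$ for $v\in[l_x,u_x]$. Any random variable $Z$ with values in $[l,u]$ satisfies $\mathbb E(Z-\mathbb EZ)_+\le(u-l)/4$. Thus

$$\int(t-\bar t)_+\le\frac14\sum_xp(x)(u_x-l_x)\le\frac14\int_0^\infty2^{-v}dv=\frac{\log e}4 .$$

It follows that $\int(t-f)_+\le\kappa+(\log e)/4$.

*Entropy.* Let $c(s)=\log(1/w)$, where $w$ is the length of the cell containing $s$. On a cell $(u,v]$ closed by the rule in Step 3, we have $c\le f(v)\le f$. A leftover cell contributes at most $\kappa$ to the entropy. So $H(T)=\int c\le\int f+\kappa=\int t$.

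*Approximation.* Take any cell $(u,u+w]$, and let its last atom have length $(1-z)w$. The cell did not close earlier, and $f$ is constant on atoms, so $f(s)\le\log(1/(s-u))$ for $u<s\le u+zw$. On the last atom, $f\le a=\log(1/((1-z)w))$. Hence

$$\int_u^{u+w}(f-c)_+\le w\Big[z\log\frac ez+(1-z)\log\frac1{1-z}\Big]\le w\log(e+1),$$

where the last step is Jensen's inequality.

The profile $a_T$ is the nonincreasing rearrangement of $c$, so (3) gives $\int(f-a_T)_+\le\int(f-c)_+$. Altogether,

$$\int(t-a_T)_+\le\kappa+\frac{\log e}4+\log(e+1)<3 .\qquad∎$$

### A.3 Proof of Theorem 2

*Upper bound.* Given $q$, put $J=\int\min(a,a_q)$. Scale $\min(a,a_q)$ down to a profile $b$ of integral $\min(R,J)$. Lemma 1 and data processing give $\mathcal I(p,q,R)\le\int b$. For any profile $t\le a$, Lemmas 2 and 3 give

$$V(g_t,q)\ge\int\min(t,b)-4=\int b-\int(b-t)_+-4 .\tag{5}$$

Choosing $t$ optimal for the game yields $\Delta\le G+4$.

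*Lower bound.* Let $W$ be any encoder with $H(T)\le S$. Then $t=\min(a,a_T)$ is feasible in the game. For a feasible $b$, let $q$ be the law of $g_b(X)$.

An encoder that knows $q$ can use $g_b(X)$ as both code and output, so $\mathcal I(p,q,R)\ge\int a_q$. By Lemmas 1 and 3,

$$\mathcal I(p,q,R)-V(W,q)\ge\int(a_q-t)_+-\kappa\ge\int(b-t)_+-3-\kappa .\tag{6}$$

Hence $\Delta\ge G-3-\kappa$.

*Computation.* Let $M=\lceil\log N\rceil$, and divide $(0,1]$ into $M$ equal columns. For a profile $b\le a$, let $b^\circ$ equal $\lfloor\min(b(i/M),M)\rfloor$ on column $i$. Then $b^\circ\le b$ and $\int(b-b^\circ)\le2+\kappa$. Indeed, truncation at $M$ costs at most $\kappa$ by (4), and each of the two roundings costs at most 1.

Restrict both players to profiles below $a^\circ$ that are constant on columns. Require the heights $b_i$ to be integers, and round both budgets down to multiples of $1/M$. Rounding an optimal $t$ shows that this game has value at most $G+2+\kappa$. Rounding $b$ shows that its minimizer $\hat t$ loses at most $G+4+2\kappa$ in the original game. By (5) and (6), the regret of $g_{\hat t}$ is at most $\Delta+11+3\kappa<\Delta+13$.

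The restricted maximum over $b$ is a longest-path problem in an acyclic graph. Its $O(M^4)$ states are the triples $(i,b_i,b_1+\dots+b_i)$, and its edge weights are $(b_i-t_i)_+/M$. Introducing a potential at each state turns the minimization over $t$ into a linear program of size polynomial in $M$. Sorting $p$ therefore dominates the running time. ∎

### A.4 Proof of Lemma 4

Let $t$ be the profile of $E$, and fix an area $c\in(0,\alpha]$.

*Rectangles and hooks are the worst diagrams of area $c$.* Averaging over $k$ equal columns approximates any profile in $L^1$ and preserves its area. So it suffices to consider

$$b=\sum_{j=0}^k\lambda_j\mathbf 1_{(0,j/k]},\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1,\quad\sum_j\lambda_j\,j/k=c .$$

The loss $\int(b-t)_+$ is convex in $\lambda$, and every vertex of this polytope has at most two nonzero coordinates. We may thus take

$$B=([0,x_1]\times[y,1])\cup([0,x_2]\times[0,y]),\qquad0\le x_1\le x_2\le1 .$$

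If $y\in\{0,1\}$, this is a rectangle. Otherwise fix $y$. The vertical sections of the complement of $E$ grow with $x$, so the loss is convex in $(x_1,x_2)$. On the segment $(1-y)x_1+yx_2=c$, it is maximized at an endpoint. There $x_1=0$, $x_1=x_2$ or $x_2=1$, and $B$ is a rectangle or a hook.

*These shapes can be enlarged to area $\alpha$ without lowering the uncovered fraction.* The indicator of the complement of $E$ is nondecreasing in both coordinates. Its mean over a box is therefore nondecreasing in each of the four endpoints of the box. This settles rectangles.

A hook that is not a rectangle consists of a corner $[0,x]\times[0,y]$ and two arms, $[0,x]\times[y,1]$ and $[x,1]\times[0,y]$. Of these three boxes, the corner has the smallest mean. By symmetry, suppose the first arm has the largest. Every box $[x,x']\times[y,1]$ has a mean at least as large, and we add such a box until the area is $\alpha$.

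Hence $|B\setminus E|/|B|\le d/\alpha$ for all diagrams of area $c$. ∎

### A.5 Proof of Theorem 3

Both players may be assumed to use their full area. For a set $E$ in the square, let

$$E^*=\{(1-x,1-y):(x,y)\in[0,1]^2\setminus E\}.$$

This involution preserves diagrams, and $|B\setminus E|=|B^*\setminus E^*|+\alpha-\beta$. Consequently,

$$G(1;\alpha,\beta)=G(1;1-\alpha,1-\beta)+\alpha-\beta .\tag{7}$$

Direct substitution gives

$$A'_m(\alpha,\beta)=A_m(1-\alpha,1-\beta)+\alpha-\beta,\qquad A'_1=A_1 .\tag{8}$$

**Step 1: Lower bound.** For $k\ge1$, consider the rectangles

$$B_{k,i}=[0,\alpha^{1-i/k}]\times[0,\alpha^{i/k}],\qquad0\le i\le k .$$

Each has area $\alpha$. Consecutive ones intersect in the rectangle with upper right corner

$$P_{k,i}=(\alpha^{1-i/k},\ \alpha^{(i+1)/k}),\qquad0\le i<k .$$

The indices of the rectangles containing a given point are consecutive. Their union therefore has area

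$$U_k=(k+1)\alpha-k\alpha^{1+1/k}.$$

For any measurable $E$ of area $\beta$, some $i$ satisfies

$$|B_{k,i}\setminus E|\ge\frac{U_k-\beta}{k+1}=A_k(\alpha,\beta).$$

The same argument for $E^*$ and $1-\alpha$ gives the bound $A'_k$, by (8).

**Step 2: A diagram that equalizes all rectangles.** Fix $m\ge1$, and put $\ell=\ln(1/\alpha)$. Define $z$ on $[-1,m+1]$ by linear interpolation between the values

$$z(i)=\frac{i\ell}m\quad(-1\le i\le m+1),\qquad z\big(i-\tfrac12\big)=\frac{i\ell}{m+1}\quad(0\le i\le m+1),$$

where $i$ is an integer. Checking at the nodes shows that $z$ is nondecreasing, that $z(\xi)+z(m-\xi)=\ell$, and that

$$z(\xi+1)-z(\xi)=z(\xi)-z(\xi-1)\qquad(0\le\xi\le m).\tag{9}$$

The curve

$$x(\xi)=\alpha e^{z(\xi)},\qquad y(\xi)=e^{-z(\xi+1)},\qquad-1\le\xi\le m,$$

runs monotonically from $(\alpha^{1+1/m},1)$ to $(1,\alpha^{1+1/m})$. Let $E_m$ be the diagram that it bounds, and let $\beta_m=|E_m|$. Since $x(\xi)=y(m-1-\xi)$, this diagram is symmetric in the two coordinates.

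The rectangles of area $\alpha$ are exactly $[0,x(\xi)]\times[0,y(\xi-1)]$ for $0\le\xi\le m$. Their loss is the continuous function

$$\Lambda(\xi)=\int_{\xi-1}^{\xi}\big(y(\xi-1)-y(\eta)\big)\,x'(\eta)\,d\eta .$$

Away from the nodes, (9) gives

$$\begin{aligned}\Lambda'(\xi)&=y'(\xi-1)\big(x(\xi)-x(\xi-1)\big)+\big(y(\xi-1)-y(\xi)\big)x'(\xi)\\&=\alpha z'(\xi)\Big(e^{z(\xi-1)-z(\xi)}-e^{z(\xi)-z(\xi+1)}\Big)=0 .\end{aligned}$$

So all these rectangles have the same loss, which we call $d_m$.

The curve passes through $P_{m,i}$ at $\xi=i$, and through $P_{m+1,i}$ at $\xi=i-\frac12$. Thus, for both $k=m$ and $k=m+1$, the diagram $E_m$ contains every point that lies in two of the rectangles $B_{k,i}$. It also lies within their union, because each point outside the union is strictly above and to the right of some $P_{k,i}$. Therefore $U_k=\beta_m+(k+1)d_m$ for both values of $k$. That is,

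$$d_m=A_m(\alpha,\beta_m)=A_{m+1}(\alpha,\beta_m).\tag{10}$$

**Step 3: Hooks lose no more.** Put $\theta=m/(m+1)\ge1/2$. The piece $-1\le\xi\le-\frac12$ of the curve is $y=\alpha x^{-\theta}$, and it ends at $x=\alpha$. A vertical strip of width $x\le\alpha$ therefore has loss

$$\gamma(x)=\int_0^x(1-\alpha s^{-\theta})_+\,ds,\qquad\text{with }\gamma(\alpha)=d_m .$$

By symmetry, the same holds for horizontal strips.

We claim that $\Gamma(w)=\gamma(1-e^{-w})$ is convex on $[0,-\ln(1-\alpha)]$. With $x=1-e^{-w}$, its derivative is the positive part of $\varphi(x)=(1-x)(1-\alpha x^{-\theta})$. For $0<x\le\alpha$, the weighted AM–GM inequality gives

$$\varphi'(x)=-1+\alpha x^{-\theta-1}\big((1-\theta)x+\theta\big)\ge-1+x^{1-2\theta}\ge0 .$$

This proves the claim. Since $\Gamma(0)=0$, the function $\Gamma$ is superadditive.

A hook of area $\alpha$ is a union of two strips whose widths satisfy $(1-x)(1-y)=1-\alpha$. Its loss is thus at most $\gamma(x)+\gamma(y)\le\gamma(\alpha)=d_m$. Lemma 4 now gives $G(1;\alpha,\beta_m)\le d_m$.

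**Step 4: All budgets.** The function $G(1;\alpha,\cdot)$ is convex, because $\int(b-t)_+$ is convex in $t$. By (10), it is at most the affine function $A_{m+1}$ at $\beta_m$ and at $\beta_{m+1}$, and hence between them.

Apply the construction to $1-\alpha$, and use (7) and (8). This gives points $\beta'_m$ at which $G\le A'_m=A'_{m+1}$. So $G\le A'_{m+1}$ between $\beta'_m$ and $\beta'_{m+1}$. Since $A_1=A'_1$, also $G\le A_1$ between $\beta'_1$ and $\beta_1$. Thus $G\le D$ on every interval joining consecutive terms of

$$\dots,\ \beta'_2,\ \beta'_1,\ \beta_1,\ \beta_2,\ \dots$$

It remains to treat the two ends. We have $U_m=\alpha(1+\ell)-\alpha\ell^2/(2m)+O(m^{-2})$. Hence $d_m=U_{m+1}-U_m=O(m^{-2})$ and $\beta_m\to\alpha(1+\ell)$.

The diagram $\{xy\le\alpha\}$ has area $\alpha(1+\ell)$ and contains every diagram of area $\alpha$. So $G=0$ for $\beta\ge\lim\beta_m$. By (7), $G=\alpha-\beta=\lim_m A'_m\le D$ for $\beta\le\lim\beta'_m$. All budgets are now covered.

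Finally, if $\beta<\alpha(1+\ell)$, then $A_m=(U_m-\beta)/(m+1)>0$ for large $m$. So $D=0$ exactly when $\beta\ge\alpha(1+\ell)$. ∎

### A.6 Proof of Theorem 1

*Lower bound.* The map

$$\Phi(s,v)=\Big(\frac1H\int_0^sa,\ \ \frac v{a(s)}\Big)$$

is a piecewise affine bijection from the region under $a$ to the unit square, with Jacobian $1/H$. It preserves the coordinatewise order, because $a$ is nonincreasing. Hence the preimage of a diagram $B$ is the region under a profile $b\le a$, with $\int b=H|B|$.

For a feasible $t$, let $E$ be the image of the region under $t$. Then $|E|\le S/H$ and $\int(b-t)_+=H|B\setminus E|$. The statement for measurable sets in Theorem 3 gives $G(a;R,S)\ge D_H(R,S)$. Now apply Theorem 2.

*Upper bounds.* For $L\ge H$, let $t^*$ be optimal for $G(1;R/L,S/L)$, and put $t=\min(a,Lt^*)$. Every profile $b\le a$ satisfies

$$(b-t)_+\le\big(\min(b,L)-Lt^*\big)_++(a-L)_+ .$$

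If $\int b\le R$, then Theorem 3 and Lemma 4 give

$$\int(b-t)_+\le\frac{D_L(R,S)}R\int b+\int(a-L)_+ .\tag{11}$$

For $L=H$, the last term equals $\frac12\int|a-H|\le\sigma/2$. For $L=\log N$, it is at most $\kappa$ by (4). Alternatively, the profile $t=(S/H)a$ satisfies $(b-t)_+\le(1-S/H)b$. Substituting these three choices in (5) proves the upper bound.

*Sharpness.* Fix a large integer $k$, and take $s_1,\dots,s_k$ with sum 1 and $s_{j+1}=s_j/k$. Let the source have $k$ groups of symbols, where group $j$ spreads mass $s_j$ evenly over $\lceil2^{L/s_j}\rceil$ symbols.

As $L\to\infty$, the region under $a$ consists of $k$ blocks of area $L+O(1)$ each, with block $k$ leftmost. Extending a block left to the axis gives a rectangle under $a$, and multiplies its area by at most $k/(k-1)$. For large $L$, the union of any $j_0=\lfloor\alpha(k-1)\rfloor-1$ of these rectangles has area at most $\alpha H$.

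Choose the $j_0$ rectangles uniformly at random. Each point under $a$ is then covered with probability at least $j_0/k$, so

$$G(a;\alpha H,\beta H)\ge(j_0/k)(1-\beta)H .$$

Let $L\to\infty$ and then $k\to\infty$. Theorem 2 and the third upper bound give the claimed limit. ∎

### A.7 Proof of Theorem 4

*The formula.* We have $A'_m(\alpha,\alpha)=A_m(1-\alpha,1-\alpha)$ and

$$A_m(\alpha,\alpha)=\frac{m\alpha(1-\alpha^{1/m})}{m+1}=\frac m{m+1}\cdot\frac{\alpha(1-\alpha)}{\sum_{j=0}^{m-1}\alpha^{j/m}} .$$

The larger of the two terms is thus $A_m(\mu,\mu)$. This gives $\rho(\alpha)=1-D(\alpha,\alpha)/\alpha$ and item 2.

The ratio $A_m(\mu,\mu)/A_1(\mu,\mu)$ is nonincreasing in $\mu$. For item 1 it therefore suffices to check that $m(1-9^{-1/m})/(m+1)\le4/9$. Equality holds for $m=1,2$. The value for $m=3$ is below $0.39$, and for $m\ge4$ it is at most $(\ln9)/5<4/9$. So $D(\alpha,\alpha)=\alpha(1-\alpha)/2$ on $[1/9,8/9]$.

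For item 3, let $\ell=\ln(1/\alpha)$. Taking $m=\lfloor\ell/\ln\ell\rfloor$ gives $\rho\le(1+\ln\ell)/\ell$. Conversely, fix $0<\eta<1$. If $m\le\ell/(\eta\ln\ell)$, then $1/(m+1)\ge(\eta-o(1))(\ln\ell)/\ell$. Otherwise $m\alpha^{1/m}/(m+1)\ge\ell^{-\eta}/2$, which is of larger order. Let $\eta\to1$.

*Converse.* By Theorem 1, every feasible encoder has a target with $\mathcal I-V\ge nhD(\alpha,\alpha)-5$. This is positive for large $n$, and $\mathcal I\le nr$. The ratio for that target is therefore at most $\rho(\alpha)+5/(nr)$.

*Achievability.* Let $X\sim p^{\otimes n}$ have profile $a$. There are constants $c,C>0$ with $cn\le a\le Cn$. Put $\varepsilon=n^{-1/8}$, and take $n$ large. The code has three deterministic components.

1. $T_1$ equals $X$ if the atom of $X$ meets $(0,\varepsilon]$, and is blank otherwise. Then $H(T_1)\le(\varepsilon+2^{-cn})Cn+\kappa=o(n)$.
2. $T_2=\lceil Kv\rceil$, where $v$ is the right endpoint of the atom of $X$ and $K=\lceil2^{\varepsilon n+1}\rceil$. Then $H(T_2)=o(n)$, and each value has probability at most $1/K+2^{-cn}\le2^{-\varepsilon n}$.
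3. $T_3=g_t(X)$, where $t$ is the profile in (11) for $L=nh$, $R=nr$ and $S=nr-H(T_1)-H(T_2)$.

The code $T=(T_1,T_2,T_3)$ has entropy at most $nr$. Refining a code can only raise its profile. So $a_T\ge a$ on $(0,\varepsilon]$, and $a_T\ge\varepsilon n$ everywhere.

Given $q$, put $J=\int\min(a,a_q)$, and recall that $\mathcal I\le\min(nr,J)$. There are two cases.

If $a_q(\varepsilon)\le\varepsilon n$, then $a_T\ge\min(a,a_q)$ everywhere. The second part of Lemma 2 gives $V\ge(1-3/(\varepsilon n))J$, so the ratio is $1-o(1)$.

If $a_q(\varepsilon)>\varepsilon n$, then $\min(nr,J)\ge\varepsilon^2n=n^{3/4}$. Let the decoder use only $T_3$. By (5) and (11),

$$V\ge\Big(1-\frac{D(\alpha,S/(nh))}\alpha\Big)\min(nr,J)-O(\sqrt n).$$

Now $S/(nh)\to\alpha$, and $D$ is 1-Lipschitz in its second argument by (1). So the ratio is at least $\rho(\alpha)-o(1)$.

Both estimates are uniform in $q$, which completes the proof. ∎
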